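\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\U{\mathbb{U}}

\begin{document}

\title{A short proof of finite-time convergence for model predictive control with a generalized terminal state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract - This note concerns Model Predictive Control (MPC) in which the prediction may end at any steady state. Fagiano and Teel proved that their receding horizon algorithm brings the cost of this steady state within a prescribed tolerance of the optimum in finite time. The main requirements are global optimization, a large terminal weight, and the possibility of moving from each suboptimal steady state to an optimal or sufficiently cheaper one. We prove their theorem in full from one comparison of two predictions, made only when the system is at a steady state. No sensitivity estimate for trajectories and no auxiliary optimization problem are needed, and continuity of the dynamics can be dropped. The proof gives explicit bounds on the weight and on the convergence time. Two examples show that neither bound can be lowered under our assumptions.}

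\section{Introduction}

A classical way to keep an MPC problem feasible is to make each prediction end at a steady state chosen in advance. This is done in \emph{tracking MPC}, where the stage cost measures the distance from a set point \cite{MRRS}, and in \emph{economic MPC}, where it measures operating performance \cite{AAR}. More initial states can be handled if the optimizer chooses the steady state, an idea used for tracking by Limon et al.\ \cite{LAAC}. Fagiano and Teel \cite{FT} studied this \emph{generalized terminal state constraint} for both kinds of cost. (The journal version is \cite{FT13}; our numbered references are to \cite{FT}.) Their Algorithm 3 keeps the old prediction unless the new one ends at a sufficiently good steady state. Their main result, Theorem 3, says that the terminal stage cost then becomes $\epsilon$-optimal in finite time, given a reachability condition, global optimization, some regularity and a large terminal weight.

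The proof in \cite{FT} has several layers. It introduces the least cost of a steady state reachable from an arbitrary state, and shows that the optimizer nearly attains it (Proposition 2). That step rests on an appendix which propagates moduli of continuity along the horizon. Initial states from which the optimal steady state is reachable are treated separately (Proposition 1 and Theorem 2a), and the others by a nested case analysis.

Later work has mainly extended the scheme; see \cite{FGM,KMA23} for surveys. M\"uller, Angeli and Allg\"ower introduced self-tuning weights \cite{MAA13} and terminal regions \cite{MAA14}. The closest later analysis that we know is that of K\"ohler, M\"uller and Allg\"ower \cite{KMA20}. They consider periodic operation with a bounded stage cost, allow constant weights, and adapt the argument of Fagiano and Teel to terminal equality constraints under a local controllability condition.

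Here we prove the original theorem directly. The key is to write the acceptance test as a single inequality. Its right-hand side is then exactly $\epsilon$ above the cost that the reachability condition promises at a steady state, and a large weight makes the optimizer lose at most $\epsilon$ against that promise. Thus the improving prediction itself serves as the only competitor. We never need the best reachable steady state, or any estimate for optimization away from steady states. Nor do we need to know whether the optimal steady state is within reach, initially or later.

The algorithm, the use of a large weight, and the observation that repeated rejections bring the system to a steady state are due to \cite{FT}. Bounding finite-horizon costs by boundedness of the stage cost is standard, compare \cite{KMA20}. Our contribution is the shorter argument, with the weaker hypotheses and sharp bounds that it yields.

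Section \ref{S:notation} fixes notation and Section \ref{S:alg} recalls the algorithm. Section \ref{S:main} contains the proof and checks that it covers the theorem of \cite{FT}. Sections \ref{S:ex} and \ref{S:concl} give examples and conclusions.

\section{Notation and problem formulation}\label{S:notation}

Consider the system
\[
x(t+1)=f(x(t),u(t)),
\]
with constraint sets $\X\subseteq\R^n$ and $\U\subseteq\R^m$, a real-valued stage cost $l(x,u)$ and a horizon $N\geq1$. A \emph{fixed point} is a pair $(x,u)\in\X\times\U$ with $f(x,u)=x$, and its first component is a \emph{steady state}. As in \cite{FT}, we suppose that $l$ has a minimum $l^s=l(x^s,u^s)$ over the fixed points.

It is convenient to continue each prediction forever at its terminal pair.

\begin{definition}[Plans]
A \emph{plan from $x$} is a sequence $V=(x_j,v_j)_{j\geq0}$ that is constant for $j\geq N$ and satisfies
\[
x_0=x,\qquad v_j\in\U,\qquad x_{j+1}=f(x_j,v_j)\in\X\qquad(j\geq0).
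\]
Its running cost and terminal stage cost are
\[
R(V)\doteq\sum_{j=0}^{N-1}l(x_j,v_j),\qquad c(V)\doteq l(x_N,v_N).
\]
The feasibility set $\cF$ consists of the states from which a plan exists.
\end{definition}

The pair $(x_N,v_N)$ is a fixed point, so $c(V)\geq l^s$. Deleting the first pair of $V$ gives its \emph{tail} $\sigma V$, a plan from $x_1$ with $c(\sigma V)=c(V)$. The plan $\sigma^NV$ is constant.

\section{Generalized terminal state constraint}\label{S:alg}

Fix a weight $\beta>0$ and a tolerance $\epsilon>0$. In our notation, the optimal control problem (9) of \cite{FT} is
\[
\cP(\bar l,x):\quad\text{minimize }J(V)\doteq R(V)+\beta c(V)
\text{ over plans $V$ from $x$ with }c(V)\leq\bar l.
\]
At time $t$ the controller holds a plan $V_t$ from $x(t)$ and applies its first input. We write $c_t\doteq c(V_t)$ for the quantity denoted by $l(x^*(N|t),v^*(N|t))$ in \cite{FT}.

\medskip
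\noindent\textbf{Algorithm} (Algorithm 3 of \cite{FT})
\begin{enumerate}
\item Given $x(0)\in\cF$, take any $\bar l(0)$ for which $\cP(\bar l(0),x(0))$ is feasible, and let $V_0$ be a solution.
\item At each time $t\geq1$, compute a solution $W_t$ of $\cP(c_{t-1},x(t))$. If
\begin{equation}\label{E:test}
c(W_t)\leq\max\{l^s+\epsilon,\;c_{t-1}-\epsilon\},
\end{equation}
\emph{accept} it and set $V_t=W_t$. Otherwise \emph{reject} it and set $V_t=\sigma V_{t-1}$.
\end{enumerate}

Inequality \eqref{E:test} is precisely the negation of the two-part rejection rule in \cite{FT}. The tail $\sigma V_{t-1}$ is always feasible for $\cP(c_{t-1},x(t))$, so feasibility is recursive and the closed loop respects the constraints.

\section{Guaranteed convergence and performance}\label{S:main}

We use three assumptions. Corollary \ref{C:FT} derives them from those of \cite{FT}.

\begin{assumption}[Global solutions]\label{A:opt}
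Whenever $\cP(\bar l,x)$ is feasible, it has a global minimizer and the solver returns one.
\end{assumption}

\begin{assumption}[Bounded differences of running costs]\label{A:eta}
The number
\[
\eta\doteq\sup\{R(V)-R(W):V,W\text{ are plans from the same steady state}\}
\]
is finite.
\end{assumption}

\begin{assumption}[Improvement from a fixed point]\label{A:imp}
For each fixed point $(\bar x,\bar u)$ there is a plan $V$ from $\bar x$ with
$c(V)\leq\max\{l^s,\;l(\bar x,\bar u)-2\epsilon\}$.
\end{assumption}

\begin{thm}\label{T:main}
Let Assumptions \ref{A:opt}--\ref{A:imp} hold and let $\beta\geq\eta/\epsilon$. For every $x(0)\in\cF$, the algorithm gives
\begin{equation}\label{E:rate}
c_t\leq\max\{l^s+\epsilon,\;c_0-\lfloor t/N\rfloor\epsilon\}\qquad(t\geq0).
\end{equation}
In particular, $c_t\leq l^s+\epsilon$ for all
\[
t\geq T\doteq N\max\{0,\;\lceil(c_0-l^s)/\epsilon\rceil-1\}.
\]
\end{thm}

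\begin{proof}
We claim that $N$ consecutive rejections are impossible. Suppose that they occur at times $t+1,\dots,t+N$. Then $V_{t+N}=\sigma^NV_t$ is constant at a fixed point $(\bar x,\bar u)$ of cost $c_t$, and $W\doteq W_{t+N}$ solves $\cP(c_t,\bar x)$. Assumption \ref{A:imp} gives a plan $V$ from $\bar x$ with
$c(V)\leq\max\{l^s,c_t-2\epsilon\}\leq c_t$. This plan is feasible for the same problem, so $J(W)\leq J(V)$, and
\begin{equation}\label{E:key}
c(W)\leq c(V)+\frac{R(V)-R(W)}{\beta}\leq c(V)+\epsilon
\leq\max\{l^s+\epsilon,\;c_t-\epsilon\}.
\end{equation}
Since $c_{t+N-1}=c_t$, the plan $W$ passes the test \eqref{E:test}, a contradiction.

Hence, for every $t$, at least $\lfloor t/N\rfloor$ acceptances occur at times $1,\dots,t$. The bound $\max\{l^s+\epsilon,a\}$ on the terminal stage cost holds initially with $a=c_0$. A rejection preserves it, and by \eqref{E:test} an acceptance replaces $a$ by $a-\epsilon$. This proves \eqref{E:rate}.
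\end{proof}

It remains to compare hypotheses. Theorem 3 of \cite{FT} assumes, among other things, the following.
\begin{description}
\item[I)] $\U$ is compact, $\cF$ is bounded, and $l$ is continuous on $\overline{\cF}\times\U$ (Section 2 and Assumption 3 there).
\item[II)] Every feasible problem $\cP(\bar l,x)$ is solved globally (Assumption 4 there).
\item[III)] There are $\bar\epsilon\geq2\epsilon$ and $\underline N\leq N$ such that, from each fixed point $(\bar x,\bar u)$, some fixed point $(\tilde x,\tilde u)$ with
$l(\tilde x,\tilde u)\leq\max\{l^s,l(\bar x,\bar u)-\bar\epsilon\}$
can be reached in $\underline N$ steps within the constraints (Assumption 7 there, with the prescribed choices of $\epsilon$ and $N$).
\end{description}

\begin{corollary}[Theorem 3 of \cite{FT}]\label{C:FT}
Under I)--III), $\eta$ is finite. For every positive $\beta\geq\eta/\epsilon$ and every $x(0)\in\cF$, the algorithm gives $c_t\leq l(x^s,u^s)+\epsilon$ for all $t\geq T$.
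\end{corollary}

\begin{proof}
Assumption \ref{A:opt} is II). Every state of a plan lies in $\cF$, because tails are plans. Thus $\eta\leq N(\max l-\min l)<\infty$, with extrema taken over the compact set $\overline{\cF}\times\U$. Finally, following the transition in III) and then holding the input $\tilde u$ gives the plan required by Assumption \ref{A:imp}. Theorem \ref{T:main} applies.
\end{proof}

\begin{remark}[No loss in the constants]
The weight in \cite{FT} is at least $\underline\beta(\epsilon)=\eta_{\rm FT}/\epsilon$. The constant $\eta_{\rm FT}$ is introduced, in equations (16)--(18) and the Appendix there, as an upper bound on $R(V)-R(W)$ for plans from a common state. Every such bound is at least $\eta$, so all those weights are covered.

One could instead read $\underline\beta(\epsilon)$ as any threshold having the property in Proposition 2 of \cite{FT}. That property is $c(W)\leq\underline l+\epsilon$ whenever $\bar l\geq\underline l+\epsilon$, where $W$ solves $\cP(\bar l,x)$ and $\underline l$ is the least value of $c$ over plans from $x$. For smaller $\bar l$, the constraint $c(W)\leq\bar l$ gives the same inequality. On this reading $c(W)\leq c(V)+\epsilon$ holds by the choice of $\beta$, and our proof uses the weight for nothing else.

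Finally, $T\leq N(c_0-l^s)/\epsilon$. The time bound in \cite{FT} is this last expression with $c_0-l^s$ replaced by an upper estimate.
\end{remark}

The consequence for economic MPC noted in \cite{FT} follows by the telescoping argument of \cite{AAR}.

\begin{corollary}[Average performance]
Under the hypotheses of Theorem \ref{T:main}, if $l$ is bounded below on $\cF\times\U$, then
\[
\limsup_{K\to\infty}\frac1K\sum_{t=0}^{K-1}l(x(t),u(t))\leq l^s+\epsilon.
\]
\end{corollary}

\begin{proof}
Whether $W_{t+1}$ is accepted or rejected,
\[
J(V_{t+1})\leq J(\sigma V_t)=J(V_t)-l(x(t),u(t))+c_t.
\]
Sum over $0\leq t<K$ and divide by $K$. The claim follows because $J(V_K)$ is bounded below and $c_t\leq l^s+\epsilon$ for $t\geq T$.
\end{proof}

\section{Examples}\label{S:ex}

These examples concern sharpness only, and work for all $N\geq1$ and $\epsilon>0$. Each is a finite directed graph with vertex set $\X=\U\subset\R$. If $(x,u)$ is an edge, then $f(x,u)=u$ and $l(x,u)$ is the cost of the edge. Otherwise $f(x,u)$ is a point outside $\X$ and $l(x,u)=0$. The fixed points are the loops, and Assumption \ref{A:opt} is met by enumeration.

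A \emph{corridor of cost $r$} is a directed path of $N$ edges, each of cost $r/N$, whose interior vertices meet no other edges. A plan from a steady state must either stay there or cross one corridor immediately.

\subsection{The bound on the weight}

Let $H>0$ and $0<\beta<H/\epsilon$, and choose $\gamma$ with $\epsilon<\gamma<H/\beta$. Take vertices $a$ and $b$ with loops of costs $\gamma$ and $0$, and a corridor of cost $N\gamma+H$ from $a$ to $b$. Then $l^s=0$, $\eta=H$, and Assumption \ref{A:imp} holds.

From $a$, staying has $J=N\gamma+\beta\gamma$, which is less than the value $N\gamma+H$ for crossing. With $x(0)=a$ and $\bar l(0)=\gamma$ we get $c_t=\gamma>l^s+\epsilon$ forever. So the threshold $\eta/\epsilon$ cannot be replaced by a smaller function of $\eta$, $\epsilon$ and $N$.

\subsection{The bound on the time}

Let $K\geq3$ and $H=NK\epsilon$. Take vertices $s_0,\dots,s_K$, with a loop of cost $k\epsilon$ at $s_k$. Join $s_k$ to $s_{k-1}$ by a corridor of cost $0$ for $k\geq1$, and to $s_{k-2}$ by a corridor of cost $H$ for $k\geq2$. Again $l^s=0$, $\eta=H$, and Assumption \ref{A:imp} holds. Choose $\beta=H/\epsilon$.

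From $s_k$ with $k\geq1$, each available corridor has $J=(k-1)H$, and staying costs more. Let the solver return the plan leading to $s_{k-1}$. Inside a corridor, the only plan is to finish crossing and then stay. With $x(0)=s_K$ and $\bar l(0)=K\epsilon$, the algorithm therefore gives
\[
c_t=\epsilon\max\{0,\;K-1-\lfloor t/N\rfloor\}.
\]
The first time at which $c_t\leq l^s+\epsilon$ is $N(K-2)$, which equals $T$.

\section{Conclusions}\label{S:concl}

The convergence theorem of Fagiano and Teel follows from the single comparison \eqref{E:key}, which excludes $N$ consecutive rejections, and a count of acceptances. Besides global optimization and the improvement condition, the argument needs only a weight that dominates differences of running costs from steady states. Under these assumptions, the resulting bounds on the weight and on the time are sharp in the worst case.

\end{document}
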